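# On the Uncomputability of the Limiting D-Efficiency of Saturated Two-Level Designs with General Pivot Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study saturated two-level designs for a fixed set $S$ of effects of some pivot factors, together with the products of these effects with $k-1$ further factors. The set $S$ may contain interactions of any order and need not be hierarchical. For one pivot, Domagni, Hedayat and Sinha found the maximal determinant, and a crossed array attains it. We show that the optimal D-efficiency converges as $k\to\infty$ for every $S$, and we identify the limit. We give a model with at most 14 pivots for which crossed arrays lose an exponential factor in the determinant. Finally, we prove that no algorithm can decide from $S$ whether an orthogonal saturated design exists for some $k$, or approximate the limiting efficiency to a prescribed accuracy.

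## 1 Introduction

A saturated two-level design for $N$ parameters is described by a non-singular $\{-1,1\}$-matrix $D$ of order $N$, with one row per run and one column per parameter. Its D-efficiency is $|\det D|^{2/N}/N$. This is at most $1$, with equality exactly for Hadamard matrices. Interactions force some columns to be products of others, and the problem is to determine how much efficiency this costs.

Hedayat and Pesotan [6] studied the problem for selected two-factor interactions. Domagni, Hedayat and Sinha [2] treated the class $\mathcal G(k,1)$, in which one *pivot* factor interacts with $k-1$ others. They proved that the maximal determinant is $2^k\Theta_k^2$, where $\Theta_k$ is the maximal determinant of a $\{-1,1\}$-matrix of order $k$. Hence it is optimal to cross an optimal design for the pivot with an optimal design for the other factors. They conclude that their problem has the same difficulty as Hadamard's.

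We ask how far such a formula can be extended when the single pivot is replaced by a fixed model $S$ on several pivots. Our answer has three parts.

1. As $k\to\infty$, the optimal efficiency converges to that of a relaxed problem in which the levels of the further factors are replaced by real unit vectors (Theorem 1).
2. For an explicit $S$ with at most 14 pivots, crossed arrays have efficiency bounded away from $1$, although an orthogonal design exists for $k=16$ (Theorem 2).
3. The limit is uncomputable as a function of $S$, and the existence of an orthogonal design for some $k$ is undecidable (Theorem 3 and Corollary 1).

The models in parts 2 and 3 are not claimed to be hierarchical or of bounded order. Two-factor interactions suffice if the pivots are confined to a prescribed regular fraction (Corollary 2).

The closest earlier work we know concerns products of spectral sets, that is, sets with an orthogonal basis of characters. Greenfeld and Lev [4] asked whether the factors of a spectral product must be spectral. Somlai [15] gave a counterexample using subsets of $\mathbb Z_{24}^3$, and Theorem 2 is a two-level instance of that phenomenon. Ferguson, Mayeli and Sothanaphan [3] studied determinants and condition numbers of such products. Undecidability for nonlocal games is due to Slofstra [14], and with a gap to Ji, Natarajan, Vidick, Wright and Yuen [8]. We use the refinement of [8] by Bowen, Chapman and Vidick [1]. We know of no earlier undecidability result for factorial designs.

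Our approach is to build pivot models whose efficient designs correspond to projections satisfying prescribed equations. The main difficulties are that a design must have entries $\pm1$, and that the equations must be invariant under reversing the levels of any pivot. The ideas of stacking several conditions into one set and of expressing functional equations by subgroups come from Greenfeld and Tao's work on tilings [5].

## 2 Construction of saturated designs in $\mathcal G(k,S)$

### 2.1 Preliminaries

**Definition 1.**

1. A *pivot model* $S$ is a set of $p$ factorial effects of $r$ two-level factors that contains the mean and all $r$ main effects. A *setting* of these pivots gives a row $u\in\{-1,1\}^p$ of values of the effects.
2. $\mathcal G(k,S)$ is the set of saturated design matrices for the effects in $S$ and their products with each of $k-1$ further factors. These matrices have order $N=pk$.
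3. $\operatorname{eff}_k(S)$ is the largest D-efficiency in $\mathcal G(k,S)$.

Every run has the form $u\otimes a$, where $a\in\{-1,1\}^k$ consists of a leading $1$ and the levels of the further factors. Changing the sign of a row does not affect $|\det D|$, so we allow all $a\in\{-1,1\}^k$. For example, one pivot gives $u=(\pm1,1)$, and the rows $(a,a)$ and $(-a,a)$ are those of the block form in [2].

A *crossed array* is a matrix $A\otimes M$ with $A\in\mathcal G(1,S)$ and $M$ a non-singular $\{-1,1\}$-matrix of order $k$. Its efficiency is the product of the efficiencies of $A$ and $M$, so it is at most $\operatorname{eff}_1(S)$.

**Definition 2.** A *relaxed design of dimension $d$* is a square matrix $D$ of order $pd$ with rows $p^{-1/2}u_j\otimes v_j$, where $u_j$ comes from a setting and $v_j$ is a unit vector in $\mathbb R^d$. Its efficiency is $|\det D|^{2/(pd)}$. We write $\operatorname{eff}(S)$ for the supremum over all relaxed designs of all dimensions.

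After normalization, an element of $\mathcal G(k,S)$ is a relaxed design of the same efficiency. Hence $\operatorname{eff}_k(S)\le\operatorname{eff}(S)\le1$.

We use two facts about orders of Hadamard matrices. For every odd prime $\ell$, the number $2(\ell+1)$ is a Hadamard order [12]. For every positive integer $q$, the number $2^tq$ is a Hadamard order for all sufficiently large $t$ [13].

### 2.2 From relaxed designs to two-level designs

**Lemma 1.** *Let $\mathcal V$ be a finite set of nonzero integer vectors in $\mathbb R^d$. There are an integer $m$ and an orthogonal matrix $O$ of order $dm$ such that, for every $v\in\mathcal V$, the space $O(v\otimes\mathbb R^m)$ has an orthogonal basis of $\{-1,1\}$-vectors.*

*Proof.* Call a vector *ternary* if its entries lie in $\{-1,0,1\}$. We first obtain ternary bases and then remove the zeros.

**Step 1.** As in Huang [7], define
$$W_1=(1),\qquad W_{w+1}=\begin{bmatrix}W_w&I\\ I&-W_w\end{bmatrix}.$$
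These matrices are symmetric and ternary, and $W_w^2=wI$. Thus $U_w=w^{-1}W_w\otimes W_w$ is orthogonal. The space on which it acts has two useful orthogonal ternary bases:

- The vectors $e_a\otimes e_b$ are mapped by $U_w$ to $w^{-1}$ times ternary vectors.
- The vectors $e_a\otimes W_we_b$ are mapped by $U_w$ to the ternary vectors $W_we_a\otimes e_b$.

Let $L$ bound the absolute values of the entries in $\mathcal V$. Let $\mathbb R^{m_1}$ be the tensor product of one copy of the space of $U_w$ for each pair $(i,w)$ with $1\le i\le d$ and $1\le w\le L$. Let $T_i$ act as $U_w$ on each factor $(i,w)$ and as the identity on the other factors. The formula $O_1(e_i\otimes\varphi)=e_i\otimes T_i\varphi$ defines an orthogonal map.

Given $v\in\mathcal V$, use the first basis in the factors $(i,|v_i|)$ with $v_i\ne0$, and the second basis in all other factors. For each vector $\varphi$ of the resulting product basis, every $v_iT_i\varphi$ is ternary. The vectors $O_1(v\otimes\varphi)$ therefore form an orthogonal ternary basis of $O_1(v\otimes\mathbb R^{m_1})$.

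**Step 2.** It now suffices to prove the lemma for ternary vectors, since we can apply that case to all the basis vectors from Step 1 and compose the two maps. Replacing each $v$ by the vectors $v\otimes e_l$ in a suitable larger space, we may also assume that there is a Hadamard matrix $H$ of order $d$.

Let $\Omega=(\mathbb Z/d!\mathbb Z)^d\times\{1,\dots,h\}$. Here $h$ is a power of $2$ so large that $|\Omega|/s$ is a Hadamard order for every $1\le s\le d$. Let $T_i$ now be the permutation matrix on $\mathbb R^\Omega$ that adds $1$ to the $i$th coordinate. Define the orthogonal map
$$O_2(e_i\otimes\varphi)=d^{-1/2}He_i\otimes T_i\varphi .$$

Suppose that $v$ has support $\{i_0,\dots,i_{s-1}\}$. For $c\in\mathbb Z/s\mathbb Z$, let $\Omega_c$ consist of the points $y$ with $\sum_j j\,y_{i_j}\equiv c\pmod s$. The shift $T_{i_j}$ carries $\Omega_c$ onto $\Omega_{c+j}$, so each $\Omega_c$ has size $|\Omega|/s$. Placing a Hadamard matrix on each $\Omega_c$ gives an orthogonal basis of $\mathbb R^\Omega$.

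For $\varphi$ in this basis, the vectors $T_{i_0}\varphi,\dots,T_{i_{s-1}}\varphi$ are ternary and their supports partition $\Omega$. Hence every entry of
$$\sqrt d\,O_2(v\otimes\varphi)=\sum_j v_{i_j}He_{i_j}\otimes T_{i_j}\varphi$$
is $\pm1$. ∎

**Theorem 1.** *Let $S$ be a pivot model.*

1. *If a non-singular relaxed design has every $v_j$ proportional to a rational vector, then some $\mathcal G(k,S)$ contains a design of the same efficiency.*
2. *Every efficiency attained in $\mathcal G(k,S)$ is attained in $\mathcal G(kh,S)$ for every Hadamard order $h$.*
3. $\displaystyle\lim_{k\to\infty}\operatorname{eff}_k(S)=\sup_k\operatorname{eff}_k(S)=\operatorname{eff}(S)$.

*Proof.* (1) Let $D$ be the relaxed design. Apply Lemma 1 to integer multiples of the $v_j$, and put $k=dm$. Let $a_{j1},\dots,a_{jm}$ be the basis obtained for $v_j$, and take the $pk$ runs $u_j\otimes a_{jl}$. After division by $\sqrt{pk}$, their matrix differs from $D\otimes I_m$ by orthogonal factors on the left and right. Its absolute determinant is therefore $|\det D|^m$, and the efficiency is unchanged.

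(2) Take the Kronecker product with a Hadamard matrix of order $h$.

(3) Rational directions are dense, so part 1 shows that the supremum is $\operatorname{eff}(S)$.

Next, the maximal determinant in $\mathcal G(k,S)$ is nondecreasing in $k$. To see this, add a new factor at level $+1$ to the runs of a design $D$. Append $p$ runs in which the new factor is at level $-1$ and the pivots form a matrix $A\in\mathcal G(1,S)$. Subtract the column of each effect in $S$ from the column of its product with the new factor. The result is block triangular with diagonal blocks $D$ and $-2A$.

Now fix $k_0$. For large $k$, let $k'$ be the largest number of the form $2(\ell+1)k_0$ not exceeding $k$, with $\ell$ an odd prime. The prime number theorem with its classical error term gives $k-k'=o(k/\log k)$. By monotonicity and part 2,
$$\operatorname{eff}_k(S)\ge\frac{\big(pk'\operatorname{eff}_{k_0}(S)\big)^{k'/k}}{pk}\longrightarrow\operatorname{eff}_{k_0}(S).$$
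Since $k_0$ is arbitrary, the limit equals the supremum. ∎

### 2.3 Algorithm for the construction of an element of $\mathcal G(k,S)$

The proof gives the following procedure.

- **Step 1.** Choose a non-singular relaxed design with rational directions $v_j$.
- **Step 2.** Construct the bases $a_{j1},\dots,a_{jm}$ of Lemma 1, with signs chosen so that all first entries are $1$.
- **Step 3.** For each $j$ and $l$, run the $j$th pivot setting with the further factors at the levels given by the remaining entries of $a_{jl}$.

## 3 Construction of pivot models from systems of subspaces

### 3.1 The model of a system

For a real matrix $X$ of order $d$, write $\tau(X)=d^{-1}\operatorname{tr}X$ and $\|X\|_2^2=\tau(X^TX)$. A projection is a real symmetric idempotent matrix. Projections that sum to $I$ are mutually orthogonal.

**Definition 3.** A *system* $\mathcal K$ is a list of subspaces of a finite $\mathbb F_2$-vector space $G$, all of the same index $t$. A *solution of dimension $d$* is a family of projections $(P_g)_{g\in G}$ of order $d$ such that
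$$\sum_{g\in C}P_g=I\quad\text{for every coset $C$ of every member of }\mathcal K. \tag{1}$$

A solution of dimension $1$ is a common transversal of the subspaces. Solutions of higher dimension are analogous to the quantum independent sets of Mančinska and Roberson [10].

Repeating members if necessary, write $\mathcal K=(K_y)_{y\in Y}$ with $Y=\mathbb F_2^n$. Consider the $p=t|Y|$ distinct characters
$$(g,\xi)\longmapsto\chi(g)(-1)^{y\cdot\xi}\qquad(y\in Y,\ \chi\text{ trivial on }K_y)$$
of $G\times Y$. Take a maximal independent set of them as the pivots. All $p$ characters are products of the pivots, so they form a pivot model $S_{\mathcal K}$ with $r\le\dim G+n$. Every setting arises from some *label* $(g,\xi)$, and orthogonality of characters gives
$$\frac1p\big\langle u(g,\xi),u(g',\xi')\big\rangle=\frac1{|Y|}\sum_{y:\ g+g'\in K_y}(-1)^{y\cdot(\xi+\xi')}. \tag{2}$$

**Lemma 2.** *Put $c_0=2p|G||Y|^3$.*

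1. *Given a solution of $\mathcal K$, the rows $p^{-1/2}u(g,\xi)\otimes v$ form a relaxed design of efficiency $1$, where $(g,\xi)$ ranges over all labels and $v$ over an orthonormal basis of the range of $P_g$.*
2. *Suppose that $S_{\mathcal K}$ has a relaxed design of dimension $d$ and efficiency at least $e^{-\varepsilon}$. Then there are projections $P_g$ of order $d$ such that, for every coset $C$ in (1) and all distinct $g,g'\in C$,*
$$\|P_gP_{g'}\|_2^2\le c_0\varepsilon,\qquad\Big\|\sum_{g\in C}P_g-I\Big\|_2^2\le c_0\varepsilon .$$

*Proof.* (1) The ranks of the $P_g$ sum to $td$, so there are $pd$ rows. Consider two distinct rows. If $g=g'$, then either $\xi\ne\xi'$ and (2) vanishes, or $v\perp v'$. If $g\neq g'$ and $g+g'$ lies in some $K_y$, then $v\perp v'$. In the remaining case (2) vanishes.

(2) Assign a label to each row. Apply the Gram–Schmidt process to the vectors $v_j$ sharing a label. This does not decrease $|\det D|$. Afterwards $D^TD$ is a sum of at most $\kappa=|G||Y|$ projections, so its eigenvalues lie in $(0,\kappa]$. On that interval,
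$$\lambda-1-\log\lambda\ge(\lambda-1)^2/(2\kappa).$$
Since the trace is $pd$ and the logarithm of the determinant is at least $-\varepsilon pd$, we obtain
$$\operatorname{tr}\big((DD^T-I)^2\big)\le2\kappa\varepsilon pd. \tag{3}$$

Some $\xi$ occurs in at least $td$ rows. Let $P_g$ project onto the span of the $v_j$ with label $(g,\xi)$, so that $\sum_g\tau(P_g)\ge t$. When $\xi=\xi'$ and $g+g'\in K_y$, the quantity (2) is at least $1/|Y|$. Hence (3) gives, for each $y$,
$$\sum_{g\ne g',\ g+g'\in K_y}\|P_gP_{g'}\|_2^2\le2\kappa p|Y|^2\varepsilon=c_0\varepsilon .$$
Finally, summing over the $t$ cosets of $K_y$,
$$\sum_C\Big\|\sum_{g\in C}P_g-I\Big\|_2^2=\sum_{g\ne g',\ g+g'\in K_y}\|P_gP_{g'}\|_2^2+t-\sum_g\tau(P_g)\le c_0\varepsilon.\qquad∎$$

### 3.2 A model for which crossed arrays are not D-optimal

The following example is based on the parity argument for the Mermin–Peres square [11].

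**Theorem 2.** *There is a pivot model $S$ with $r\le14$ and $p=1024$ such that $\operatorname{eff}_1(S)<1$, while $\mathcal G(16,S)$ contains a Hadamard matrix. For all large $k$, the maximal determinant in $\mathcal G(k,S)$ exceeds that of every crossed array by a factor of at least $c^k$, where $c>1$ is constant.*

*Proof.* Let $X$ be the space of $2\times2$ matrices over $\mathbb F_2$. Let $G$ be the 10-dimensional space of functions on $X$ of degree at most two that vanish at $0$. The polar form
$$\omega_g(x,x')=g(x+x')+g(x)+g(x')$$
maps $G$ onto the 64 alternating forms. Its kernel is the space $L$ of the 16 linear functions.

For $x\ne0$ and a nonzero alternating form $\omega$ with $\omega(x,\cdot)=0$, put
$$K(x,\omega)=\{g\in L:g(x)=0\}\cup\{g:\omega_g=\omega,\ g(x)=1\}.$$
This is a subspace of size 16. Each of its nonzero elements takes the values $0$ and $1$ equally often, because it is linear or satisfies $g(x'+x)=g(x')+1$ for all $x'$.

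The nine matrices $ab^T$ of rank one lie in six planes: three with $a$ fixed and three with $b$ fixed. Each of the nine lies in exactly one plane of each kind. For every such plane $R$, choose a bilinear form $\beta_R$ with
$$\beta_R(x,x)=\det x\quad(x\in X),\qquad\beta_R(x,\cdot)=0\quad(x\in R).$$
The form $\beta(x,x')=x_{11}x'_{22}+x_{12}x'_{21}$ serves for the plane with zero first row. Row operations and transposition give forms for the other planes. Each $\omega_R=\beta_R+\beta$ is alternating.

Let $\mathcal K$ consist of $L$ and the subspaces $K(x,\omega_R+\omega_{R'})$, where $R\ne R'$ meet in $x\ne0$ and $\omega_R\ne\omega_{R'}$. There are at most ten subspaces, each of index 64. Take $Y=\mathbb F_2^4$ and $S=S_{\mathcal K}$.

Let $a_g=((-1)^{g(x)})_{x\in X}$. On every coset of a member of $\mathcal K$, these vectors form an orthogonal basis of $\mathbb R^{16}$. By Lemma 2(1), the runs $u(g,\xi)\otimes a_g$ form a Hadamard matrix in $\mathcal G(16,S)$.

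Suppose that $\operatorname{eff}_1(S)=1$. Lemma 2(2), with $d=1$ and $\varepsilon=0$, gives a common transversal. It contains exactly one function $g_R$ with polar form $\omega_R$. If $R$ and $R'$ meet in $x\neq0$, then $g_R(x)=g_{R'}(x)$. Otherwise $g_R+g_{R'}$ would be a nonzero element of $K(x,\omega_R+\omega_{R'})$. Consequently
$$\sum_R\ \sum_{x\in R\setminus\{0\}}g_R(x)=0. \tag{4}$$

If $x,x'$ is a basis of $R$, the inner sum equals $\omega_R(x,x')=\beta(x,x')$. Since
$$\beta(ab^T,a'b'^T)=a_1a_2'(b_1b_2'+b_2b_1'),$$
the inner sum is $0$ for a plane with $b$ fixed and $a_1a_2$ for a plane with $a$ fixed. The total is $1$, which contradicts (4).

Thus $\operatorname{eff}_1(S)<1$, whereas $\operatorname{eff}_k(S)\to1$ by Theorem 1. The ratio of determinants is at least $(\operatorname{eff}_k(S)/\operatorname{eff}_1(S))^{512k}$, which proves the last claim. ∎

### 3.3 Encoding arbitrary cover equations

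A *cover problem* consists of a finite set $A$ and nonempty subsets $C_q$ whose union is $A$. A solution is a family of projections $E_a$ with $\sum_{a\in C_q}E_a=I$ for every $q$. Unlike (1), these equations need have no translation symmetry.

For a system $\mathcal K$, let $\mathcal A_{\mathcal K}$ be the unital $\mathbb Q$-algebra with generators $P_g$ and the following relations:

- $P_g^2=P_g$;
- $P_gP_{g'}=0$ for distinct $g,g'$ in a common coset of a member of $\mathcal K$;
- the equations (1).

Reversing products defines an involution on $\mathcal A_{\mathcal K}$. A *partition of unity* is a family of self-adjoint idempotents with sum $1$ and pairwise products zero.

**Lemma 3.** *From a cover problem one can compute a system $\mathcal K$ and elements $\tilde E_a\in\mathcal A_{\mathcal K}$ such that:*

1. *every solution of the cover problem by rational matrices gives a solution of $\mathcal K$ by rational matrices;*
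2. *for every $q$, the family $(\tilde E_a)_{a\in C_q}$ is a partition of unity.*

*Proof.* **The system.** Repeating sets if necessary, let $q$ range over $Z=\mathbb F_2^m$ with $m\ge2$. Let $\phi$ be the indicator of $0\in Z$, and put $V=\{(q,a):a\in C_q\}$. We define functions $\gamma_j:V\to\mathbb F_2$, indexed by a set $J$ with three disjoint parts:

- For $v\in V$, the function $\gamma_v$ is the indicator of $v$.
- For $w\in Z\setminus\{0\}$, put $\gamma_w(q,a)=\phi(q)+\phi(q+w)$. We abbreviate this to $\gamma_w(q)$.
- For $w\in Z\setminus\{0\}$ and $a\in A$, put $\gamma_{(w,a)}(q,a')=1$ exactly when $a'=a$ and $a\in C_{q+w}$.

Let $G=B\times W$. The space $B=Z\times\mathbb F_2^J$ has coordinates $(z,x)$, and the space $W=\mathbb F_2\times\mathbb F_2^J$ has coordinates $(f,h)$. We regard $Z$ and the standard basis vectors $e_j$ of the $x$-space as lying in $B$. All members of $\mathcal K$ will have index $|B|$.

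The first member is $\{0\}\times W$. For a linear form $\ell$ on $W$ and $b\in B$, put
$$\Lambda_\ell(b)=\sum_{\eta\in W}(-1)^{\ell(\eta)}P_{(b,\eta)}.$$
For fixed $b$, these are commuting self-adjoint involutions, and $\Lambda_{\ell+\ell'}(b)=\Lambda_\ell(b)\Lambda_{\ell'}(b)$.

For $\ell\neq0$, $c\in B\setminus\{0\}$ and $\sigma\in\mathbb F_2$, consider the subspace
$$\{(0,\eta):\ell(\eta)=0\}\cup\{(c,\eta):\ell(\eta)=1+\sigma\}.$$
Its equations (1) say precisely that $\Lambda_\ell(b+c)=(-1)^\sigma\Lambda_\ell(b)$ for all $b$. We say that it makes $\ell$ *constant along* $c$ if $\sigma=0$, and *reversed along* $c$ if $\sigma=1$.

Include in $\mathcal K$ the subspaces imposing rules (a)–(c), and the subspaces in (d):

- **(a)** $f$ is constant along every $e_i$, and $h_j$ is constant along every $e_i$ with $i\ne j$.
- **(b)** $\sum_{v\in V}h_v$ is reversed along $\sum_{v\in V}e_v$. For $j\notin V$, the form $h_j+\sum_v\gamma_j(v)h_v$ is constant along $e_j+\sum_v\gamma_j(v)e_v$.
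- **(c)** $h_w$ and $h_{(w,a)}$ are constant along $w$, and $f+h_w$ is constant along $w+e_w$.
- **(d)** For distinct $v,v'\in V$, the kernel of the map $G\to B$ given by $(b,f,h)\mapsto b+h_ve_{v'}+h_{v'}e_v$.

**Proof of part 1.** Given a solution $(E_a)$, define $P_{(z,x,f,h)}$ as the sum of those $E_a$, $a\in C_z$, for which
$$f=\phi(z),\qquad h_j=x_j\gamma_j(z,a)\quad\text{for all }j\in J. \tag{5}$$
These are rational projections satisfying the equations for $\{0\}\times W$. Rules (a) and (b) hold in (5) for each $a$ separately.

The rules in (c) involving $h_w$ follow from $\gamma_w(z+w)=\gamma_w(z)=\phi(z)+\phi(z+w)$. The involution for $h_{(w,a)}$ is $(I-2E_a)^{x_{(w,a)}}$ if $a\in C_z\cap C_{z+w}$, and is $I$ otherwise. It is therefore unchanged when $z$ is replaced by $z+w$.

For (d), fix $z$ and $a$. At most one of $\gamma_v(z,a)$ and $\gamma_{v'}(z,a)$ is nonzero, so
$$x\longmapsto x+x_v\gamma_v(z,a)e_{v'}+x_{v'}\gamma_{v'}(z,a)e_v$$
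is a bijection. Every coset sum thus equals $\sum_{a\in C_z}E_a=I$ for the corresponding $z$.

**Proof of part 2.** We work in $\mathcal A_{\mathcal K}$. By (a), we may write
$$\Lambda_f(z,x)=\Phi(z),\qquad\Lambda_{h_j}(z,x)=H_j(z,x_j).$$
For $i\ne j$, both $H_i(z,0)$ and $H_i(z,1)$ commute with both $H_j(z,0)$ and $H_j(z,1)$, since each such pair occurs at a common point of $B$. Put $\Delta_j(z)=H_j(z,0)H_j(z,1)$.

*First we construct a partition of unity at each $z$.* The first rule in (b) gives
$$\prod_{v\in V}H_v(z,x_v)H_v(z,x_v+1)=-1\quad\text{for every }x.$$
Comparing $x=0$ with $x=e_v$ shows that $\Delta_v(z)=\Delta_v(z)^{-1}$. Hence $H_v(z,0)$ and $H_v(z,1)$ commute, and the elements $\alpha_v(z)=\frac12(1-\Delta_v(z))$ are commuting self-adjoint idempotents.

For $v\ne v'$ and signs $s,s'$, the subspace in (d) gives
$$(1+sH_v(z,0))(1+s'H_{v'}(z,0))\,(1-sH_v(z,1))(1-s'H_{v'}(z,1))=0 .$$
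Indeed, the first two factors multiply to four times a sum of $P_g$ over the point $(z,0)$. The last two multiply to four times a sum of $P_{g'}$ over $(z,e_v+e_{v'})$. The coordinates $h_v$ and $h_{v'}$ both differ between $g$ and $g'$, so $g+g'$ lies in the kernel.

Summing over $s,s'$ gives $\alpha_v(z)\alpha_{v'}(z)=0$. Now $\prod_v(1-2\alpha_v(z))=-1$ shows that $\sum_v\alpha_v(z)=1$. The second rule in (b) yields
$$\Delta_j(z)=\prod_v\Delta_v(z)^{\gamma_j(v)}=\sum_v(-1)^{\gamma_j(v)}\alpha_v(z). \tag{6}$$

*Next we relate different values of $z$.* Put $Q_q(z)=\sum_{a\in C_q}\alpha_{(q,a)}(z)$. Rule (c) gives $\Phi(z+w)H_w(z,1)=\Phi(z)H_w(z,0)$, so $\Delta_w(z)=\Phi(z)\Phi(z+w)$. With the convention $\Delta_0=1$, equation (6) then gives
$$\Delta_{w'}(z+w)=\Delta_w(z)\Delta_{w+w'}(z)=\sum_q(-1)^{\gamma_{w'}(q)}Q_{q+w}(z). \tag{7}$$

The vector $(\gamma_{w'}(q))_{w'\ne0}$ is all ones if $q=0$, and is the indicator of $q$ otherwise. Since $|Z|\ge4$, these vectors are distinct. Thus
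$$Q_q(z)=\prod_{w'\ne0}\tfrac12\big(1+(-1)^{\gamma_{w'}(q)}\Delta_{w'}(z)\big).$$
Applying this formula at $z+w$ and using (7), we get $Q_q(z+w)=Q_{q+w}(z)$. Consequently $Q_q(z)=R_{q+z}$, where $R_s=Q_s(0)$ is a partition of unity.

*Finally we define the required elements.* Put
$$\tilde E_{q,a}=\sum_{z\in Z}\alpha_{(q,a)}(z).$$
For fixed $q$, the elements $\alpha_{(q,a)}(z)$ split each $R_{q+z}$ into orthogonal idempotents. Hence $(\tilde E_{q,a})_{a\in C_q}$ is a partition of unity.

Suppose that $a\in C_q\cap C_{q'}$ and $w=q+q'\ne0$. By (c), $\Delta_{(w,a)}(z)=\Delta_{(w,a)}(z+w)$. Also $Q_q(z)=Q_{q'}(z+w)$. Therefore (6) gives
$$\alpha_{(q,a)}(z)=\tfrac12\big(1-\Delta_{(w,a)}(z)\big)Q_q(z)=\alpha_{(q',a)}(z+w).$$
Summing over $z$ shows that $\tilde E_{q,a}$ does not depend on $q$. We take it as $\tilde E_a$. ∎

### 3.4 Uncomputability

A *game* has finitely many questions $x$, a finite set of answers to each, a distribution $\mu$ on pairs of questions, and a list of losing tuples $(x,y,a,b)$ with $\mu(x,y)>0$. A *synchronous strategy* assigns to each $x$ finite-dimensional orthogonal projections $(E^x_a)_a$, possibly complex, that sum to $I$. Its losing probability is
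$$\sum_{(x,y,a,b)\text{ losing}}\mu(x,y)\,\tau(E^x_aE^y_b).$$

We use the following form of [1, Theorem 1.1].

**Theorem (Bowen, Chapman and Vidick).** *An algorithm assigns a game to each Turing machine so that the following hold. If the machine halts, the game has a synchronous strategy by rational matrices with losing probability $0$. If it does not halt, every synchronous strategy loses with probability at least $1/2$.*

The rationality follows from equation (3) of [1]. The projections of the perfect strategy there are products of matrices $(I\pm\sigma)/2$, where the $\sigma$ are commuting signed permutation involutions.

**Theorem 3.** *An algorithm assigns to each Turing machine a pivot model $S$ and a rational number $\delta>0$ such that:*

1. *if the machine halts, then $\mathcal G(k,S)$ contains a Hadamard matrix for infinitely many $k$;*
2. *if it does not halt, then $\operatorname{eff}_k(S)\le1-\delta$ for every $k$.*

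*Proof.* Take the game of the machine and form a cover problem. Its elements are the question–answer pairs $(x,a)$, together with three new elements $n_1,n_2,n_3$ for each losing tuple $(x,y,a,b)$. Its sets are $\{(x,a):a\text{ an answer to }x\}$ for each $x$, and
$$\{(x,a),n_1\},\qquad\{n_1,n_2\},\qquad\{n_2,n_3,(y,b)\}$$
for each losing tuple. Let $\mathcal K$ be given by Lemma 3, and put $S=S_{\mathcal K}$.

Suppose that the machine halts. The perfect strategy satisfies $E^x_aE^y_b=0$ on all losing tuples, since $\tau(E^x_aE^y_b)=\|E^x_aE^y_b\|_2^2$. It extends to a rational solution of the cover problem by
$$E_{n_1}=I-E^x_a,\qquad E_{n_2}=E^x_a,\qquad E_{n_3}=I-E^x_a-E^y_b .$$
The range of a rational projection has an orthogonal rational basis. Lemma 3(1), Lemma 2(1) and Theorem 1 now prove part 1.

For part 2, number the answers to $x$ as $1,\dots,n$. Let $L_1,\dots,L_n$ be the Lagrange polynomials for these nodes, and put $X_x=\sum_a a\tilde E_{(x,a)}$. Lemma 3(2) gives the following identities in $\mathcal A_{\mathcal K}$:
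$$\prod_{a=1}^n(X_x-a)=0,\qquad L_a(X_x)L_b(X_y)=0\quad\text{for each losing tuple}. \tag{8}$$
The second holds because $L_a(X_x)=\tilde E_{(x,a)}=\tilde E_{n_2}$ is orthogonal to $\tilde E_{(y,b)}$.

Represent each $X_x$ by a polynomial in the generators that is fixed by reversal. The left sides of (8) are then finite rational combinations of terms $w\rho w'$, where $w,w'$ are words and $\rho$ is a defining relation. Such expressions exist, so exhaustive search finds them. All constants in the $O$-notation below can thus be computed from the machine, and none depends on the dimension.

Suppose that a relaxed design has efficiency at least $e^{-\varepsilon}$, where $0<\varepsilon<1$. Substitute the projections of Lemma 2(2) for the generators. Words have operator norm at most $1$, and every defining relation has $\|\cdot\|_2$-norm $O(\sqrt\varepsilon)$. Hence the $X_x$ become symmetric matrices of operator norm $O(1)$ that satisfy (8) up to $O(\sqrt\varepsilon)$ in $\|\cdot\|_2$.

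We finish with a standard rounding argument (compare [9]). Replace each eigenvalue $\lambda$ of $X_x$ by a nearest element of $\{1,\dots,n\}$, obtaining $X'_x$. Every other node is at distance at least $1/2$ from $\lambda$, so the eigenvalue moves by at most $2^{n-1}\prod_a|\lambda-a|$. Therefore $\|X_x-X'_x\|_2=O(\sqrt\varepsilon)$.

The matrices $E^x_a=L_a(X'_x)$ form a synchronous strategy, and $\|E^x_a-L_a(X_x)\|_2=O(\sqrt\varepsilon)$. By (8), $\tau(E^x_aE^y_b)=O(\varepsilon)$ on each losing tuple. The losing probability is thus at most $c\varepsilon$ for a computable constant $c$.

Choose a rational $\varepsilon\in(0,1)$ with $c\varepsilon<1/2$. If the machine does not halt, no such strategy exists. Hence $\operatorname{eff}(S)\le e^{-\varepsilon}\le1-\varepsilon/2$, and we take $\delta=\varepsilon/2$. ∎

## 4 Discussion about $\mathcal G(k,S)$: local maximal determinants and upper bounds

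For fixed $S$ and $k$, a D-optimal design can be found by finite search. Theorem 1 shows that these searches approach $\operatorname{eff}(S)$ from below. The next corollary shows that no general method approaches it from above.

**Corollary 1.** *Let $S$ range over all pivot models.*

1. *It is undecidable whether $\mathcal G(k,S)$ contains a Hadamard matrix for some $k$.*
2. *No algorithm, given $S$ and a rational $\eta>0$, computes $\lim_k\operatorname{eff}_k(S)$ to within $\eta$.*
3. *For every computable function $f$, some model with $r$ pivots has a Hadamard design for some $k$, but has none for $k\le f(r)$.*
4. *Suppose an algorithm lists valid rational upper bounds on $\operatorname{eff}(S)$ for every $S$. Then there is a model with $\operatorname{eff}(S)<1$ for which it never lists a bound below $1$.*

*Proof.* In each case, the contrary would solve the halting problem through Theorem 3. This is immediate for part 1. For part 2, take $\eta=\delta/3$. For part 3, search all designs with $k\le f(r)$. For part 4, run the machine and the listing in parallel until the machine halts or a bound below $1$ appears. ∎

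The same obstruction occurs with two-factor interactions alone when the pivot settings are restricted.

**Corollary 2.** *Consider the model consisting of the mean, all main effects, and all two-factor interactions between a pivot and one of $k-1$ further factors. Suppose the pivots are confined to a regular fraction given as input. Then Theorem 3 and Corollary 1 hold for this class of problems.*

*Proof.* Regard the $p-1$ nonconstant effects in a pivot model $S$ as separate factors. Their possible level combinations form a regular fraction. On that fraction, the design matrices of the stated model are exactly the elements of $\mathcal G(k,S)$. ∎

## 5 Concluding remarks

The formula $2^k\Theta_k^2$ of [2] reduces a restricted determinant problem to the unrestricted one. For general pivot models, Theorem 1 replaces it by a limit formula in which the two-level restriction on the further factors disappears. Theorem 2 shows that this limit can exceed the efficiency of every crossed array, and Theorem 3 shows that it cannot be computed in general. None of these results assumes the Hadamard conjecture.

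The gap $\delta$ in Theorem 3 depends on the machine, and the number of pivots is unbounded. We do not know whether undecidability persists for hierarchical models on the full factorial. We also leave open whether crossed arrays are asymptotically D-optimal whenever $S$ contains only the mean and the main effects and all pivot settings are allowed.

## References

1. L. Bowen, M. Chapman and T. Vidick, *The Aldous–Lyons Conjecture II: Undecidability*, arXiv:2501.00173.
2. F. Domagni, A. S. Hedayat and B. K. Sinha, *On the study of D-optimal saturated designs for mean, main effects and $F_1$-two-factor interactions for $2^k$-factorial experiments*, arXiv:1911.00794.
3. S. Ferguson, A. Mayeli and N. Sothanaphan, *Riesz bases of exponentials and multi-tiling in finite abelian groups*, arXiv:1904.04487.
4. R. Greenfeld and N. Lev, *Spectrality of product domains and Fuglede's conjecture for convex polytopes*, arXiv:1801.02164.
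5. R. Greenfeld and T. Tao, *Undecidable translational tilings with only two tiles, or one nonabelian tile*, Discrete Comput. Geom. 70 (2023).
6. A. S. Hedayat and H. Pesotan, *Two-level factorial designs for main effects and selected two-factor interactions*, Statist. Sinica 2 (1992), 453–464.
7. H. Huang, *Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture*, Ann. of Math. 190 (2019), 949–955.
8. Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, *MIP\* = RE*, arXiv:2001.04383.
9. S.-J. Kim, V. Paulsen and C. Schafhauser, *A synchronous game for binary constraint systems*, J. Math. Phys. 59 (2018), 032201.
10. L. Mančinska and D. E. Roberson, *Quantum homomorphisms*, J. Combin. Theory Ser. B 118 (2016), 228–267.
11. N. D. Mermin, *Simple unified form for the major no-hidden-variables theorems*, Phys. Rev. Lett. 65 (1990), 3373–3376.
12. R. E. A. C. Paley, *On orthogonal matrices*, J. Math. and Phys. 12 (1933), 311–320.
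13. J. Seberry Wallis, *On the existence of Hadamard matrices*, J. Combin. Theory Ser. A 21 (1976), 188–195.
14. W. Slofstra, *The set of quantum correlations is not closed*, arXiv:1703.08618.
15. G. Somlai, *Spectrality of the product does not imply that the components are spectral*, arXiv:2410.19138.
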